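# The Price of Cluster Cuts: Tight Size Bounds for Relaxations of Bayesian Network Structure Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Leading exact solvers for Bayesian network structure learning (BNSL) draw their lower bounds from cluster inequalities. These are exponentially many and NP-hard to separate, so a solver either pays for separation, as GOBNILP does, or settles for a subset, as ELSA does. We determine how large a relaxation must be in order to imply all of them, up to a constant factor, with no separation. For $n$ variables and polynomially many candidate parent sets, the worst-case answer is $2^{\tilde\Theta(n^{1/2})}$ for linear programs and $2^{\tilde\Theta(n^{1/3})}$ for semidefinite programs. The upper bounds hold with inverse polynomial error. They yield a deterministic $2^{\tilde O(n^{1/3})}$-time algorithm for a valid bound that is, up to this error, at least that of the full cluster LP. The lower bounds are unconditional and need only two parents per vertex. They apply even to relaxations that merely have to match the greedy bound of ELSA.

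## 1 Introduction

Score-based BNSL asks for a directed acyclic graph (DAG) that minimises a sum of local scores. Without acyclicity every vertex could take its best parent set, so the strength of an exact solver depends on how well it reasons about this one constraint.

The main tool is the family of cluster inequalities [Jaakkola et al., 2010], which state that every set of vertices has a member with no parent in the set. GOBNILP [Bartlett and Cussens, 2017] adds them as cuts. They define facets of the BNSL polytope, but finding a violated one is NP-hard [Cussens et al., 2017].

Trösser, de Givry and Katsirelos [2021] sought the benefit of these cuts at a lower price. Their solver ELSA finds a subclass, the RC-clusters, in polynomial time and combines them greedily. It performs very well, but its bound can be weaker than that of the LP with all cluster inequalities. Their work raises the question of what it costs to give nothing up.

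Hardness of separation does not answer this question. Clique inequalities for stable sets are also NP-hard to separate, yet one small semidefinite program, Lovász's theta body, implies all of them [Grötschel et al., 1988]. Acyclicity might have a similar relaxation.

In this work, we find the size of the smallest such relaxation, up to logarithmic factors in the exponent. With polynomially many candidate parent sets, implying every cluster inequality within a fixed factor $\delta\in(0,1)$ has the following cost.

| Relaxation | Size that always suffices | Size that is sometimes needed |
|---|---|---|
| Linear | $2^{O(n^{1/2}\log^{3/2}n)}$ | $2^{\Omega(n^{1/2}/\log n)}$ |
| Semidefinite | $2^{O(n^{1/3}\log^{5/3}n)}$ | $2^{\Omega(n^{1/3}/\log^{5/3}n)}$ |

Section 3 constructs the two relaxations and derives the algorithm. We know of no earlier method that guarantees such a bound with an exponent polynomially smaller than $n$. Section 4 describes a family of hard instances. Sections 5 and 6 use it to prove that both constructions are nearly optimal.

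## 2 Preliminaries

### Bayesian Networks

An instance has a set $V$ of $n\ge 2$ vertices and, for each $v$, a list $PS(v)$ of candidate parent sets that includes $\emptyset$. We write $M=\sum_v|PS(v)|$. A choice $G$ of parent sets is encoded by the 0/1 vector $x(G)$ in
$$\Pi=\Big\{x\ge 0:\ \textstyle\sum_{S\in PS(v)}x_{v,S}=1\text{ for all }v\Big\}.$$
For a nonempty $C\subseteq V$, let
$$Z_C(x)=\sum_{v\in C}\ \sum_{S\in PS(v),\,S\cap C=\emptyset}x_{v,S}.$$
The cluster inequality of $C$ is $Z_C(x)\ge1$. Given scores $\sigma$, OPT is the minimum of $\sigma\cdot x(G)$ over acyclic $G$. LP is the minimum of $\sigma\cdot x$ over the points of $\Pi$ that satisfy all cluster inequalities.

### Relaxations

A *relaxation* is a convex subset of $\Pi$ that contains $x(G)$ for every acyclic $G$. It may depend on the candidate lists, but not on the scores. It is a *$\delta$-relaxation* if $Z_C\ge\delta$ on it for every $C$.

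A relaxation is *linear of size $r$* if it is an affine image of the intersection of $\mathbb R_+^r$ with an affine subspace. It is *semidefinite of size $r$* if the same holds with the cone of $r\times r$ positive semidefinite (PSD) matrices. Arbitrary auxiliary variables are therefore allowed. We use the standard factorisation theorem [Yannakakis, 1991; Gouveia et al., 2013; Braun et al., 2015].

**Property 1.** *Let $x^a$ be finitely many points of a relaxation of size $r$, and let $\ell_b$ be finitely many affine functions that are nonnegative on it. Then $\ell_b(x^a)=\langle A_a,B_b\rangle$, where the factors lie in $\mathbb R_+^{r+1}$ in the linear case and are PSD of order $r+1$ in the semidefinite case.*

Lower bounds for $\delta$-relaxations also apply to any relaxation that competes with ELSA.

**Property 2.** *If the bound of a relaxation is at least $\delta$ times the greedy RC-cluster bound for all 0/1 scores, then it is a $\delta$-relaxation.*

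To see this, take the coefficients of $Z_C$ as scores. The greedy bound starts at $\sum_v\min_S\sigma_{v,S}$. If this is zero, the parent sets of zero reduced cost admit no acyclic graph, so an RC-cluster is found [Trösser et al., 2021, Theorem 2]. In both cases the greedy bound is at least 1.

## 3 Cluster Cuts without Separation

A *view* of $T\subseteq V$ is a linear order $\prec$ on $T$, together with a choice $S_v\in PS(v)$ for each $v\in T$, such that the members of $S_v\cap T$ precede $v$.

The *linear relaxation of level $D$* has a probability distribution $\mu_T$ on the views of each $T$ with $|T|\le D$. It requires these distributions to agree under restriction, and sets $x_{v,S}=\mu_{\{v\}}(S)$. Its size is $M^{O(D)}$.

An *event on $T$* is a 0/1 function of the views of $T$. It is also an event on any superset of $T$, so events can be multiplied. A linear combination of events has *degree* at most $j$ if each event is on at most $j$ vertices. Up to degree $D$, we define $\tilde{\mathbb E}$ term by term from the $\mu_T$. It respects expansion of products and every identity that holds on the views of a single $T$ with $|T|\le D$. We use no other identities.

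The *semidefinite relaxation of level $D$* also requires $\tilde{\mathbb E}[f^2]\ge0$ for all $f$ of degree at most $D/2$. This says that the moment matrix, indexed by the views of at most $D/2$ vertices, is PSD. The size is again $M^{O(D)}$. An acyclic graph with a topological order gives a feasible solution of both relaxations.

Fix a feasible solution and a cluster $C$. The *rank* of $v\in C$ is $R_v=\sum_{u\in C\setminus\{v\}}[u\prec v]$.

**Lemma 1.** *Let $p$ be a polynomial and $e$ an event on at most $D-1-\deg p$ vertices. Then*
$$\sum_{v\in C}\tilde{\mathbb E}[e\,p(R_v)]=\tilde{\mathbb E}[e]\sum_{j=0}^{|C|-1}p(j).$$

*Proof.* By linearity, assume $p(j)=\binom ji$. Since events are idempotent, $\binom{R_v}{i}$ is the sum, over the $i$-subsets of $C\setminus\{v\}$, of the event that the whole subset precedes $v$. In any view, an $(i+1)$-subset has exactly one last element. Summing over $v$ therefore gives $\binom{|C|}{i+1}=\sum_{j<|C|}\binom ji$. ∎

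**Example 1.** If $p$ is the indicator of $j=0$, Lemma 1 says that exactly one vertex of $C$ comes first, which is why the cluster inequality is valid. That polynomial has degree $|C|-1$. The next lemma lets us use a polynomial that is only concentrated on the first $\ell$ ranks. From such a vertex, following parents inside $C$ must stop within $\ell$ steps.

**Lemma 2.** *Let $k,\ell\ge1$ be integers. Let $p$ be a polynomial with $p(0)=1$ and*
$$0\le p(j)\,(j/\ell)^k\le \exp(-k)\qquad\text{for }j=1,\dots,n,$$
*and let $D\ge2(\deg p+k+\ell+2)$. Suppose that $\tilde{\mathbb E}[e\,p(R_v)]\ge0$ for every $v\in C$ and every event $e$ on at most $k+\ell+1$ vertices. Then $Z_C(x)\ge1-n\exp(-k)$.*

*Proof.* Let $s_u$ be the event $S_u\cap C=\emptyset$ and let $Z=\sum_{u\in C}s_u$, so that $\tilde{\mathbb E}Z=Z_C(x)$. Number the vertices arbitrarily and fix $v\in C$. For a sequence $\gamma=(v_0,\dots,v_i)$ of distinct vertices of $C$ with $v_0=v$, let $m_\gamma$ be the event that each $v_{j+1}$ is the lowest-numbered parent of $v_j$ in $C$.

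Views are acyclic, so $m_\gamma=m_\gamma s_{v_i}+\sum_{u\in C\setminus\gamma}m_{\gamma u}$. Starting from $m_{(v)}=1$, we get
$$1=\sum_{\gamma:\ i<\ell}m_\gamma s_{v_i}+\sum_{\gamma:\ i=\ell}m_\gamma .$$
Multiply this by $Z+(R_v/\ell)^k-1$. In a term of the first sum, $Z-1$ can be replaced by $\sum_{u\in C\setminus\{v_i\}}s_u$. In a term of the second, $R_v$ can be replaced by $\ell+\sum_{u\in C\setminus\gamma}[u\prec v]$, and expanding the power cancels the $-1$. Hence $Z+(R_v/\ell)^k-1$ is a nonnegative combination of events on at most $k+\ell+1$ vertices.

Now multiply by $p(R_v)$, apply $\tilde{\mathbb E}$ and sum over $v$. With $W=\sum_{j<|C|}p(j)\ge1$, Lemma 1 gives
$$W\,Z_C(x)+\sum_{j<|C|}p(j)(j/\ell)^k-W\ \ge\ 0 .$$
The middle term is at most $n\exp(-k)$. ∎

**Theorem 1.** *Let $0<\varepsilon<1$ and $k=\lceil\ln(n/\varepsilon)\rceil$. Every instance has a linear $(1-\varepsilon)$-relaxation of size $M^{O(\sqrt{nk})}$ and a semidefinite $(1-\varepsilon)$-relaxation of size $M^{O(n^{1/3}k^{2/3})}$.*

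*Proof.* Level $n$ is exact, so assume $k\le n$. We apply Lemma 2 to an arbitrary $C$.

In the linear case, take $\ell=\lceil\sqrt{nk}\rceil$ and $p(j)=(1-j/n)^\ell$. The positivity hypothesis holds because $n-R_v=n-|C|+1+\sum_{u\in C\setminus\{v\}}[v\prec u]$. With $y=j/\ell$, we have $p(j)y^k\le(y\exp(-y))^k\le\exp(-k)$.

In the semidefinite case, let $t$ be the least odd integer that is at least $(n/k)^{1/3}$, and let $\ell=\lceil3n/t^2\rceil$. There is a polynomial $\varphi$ of degree $(t-1)/2$ with
$$\varphi(\sin^2\theta)=\frac{\sin t\theta}{t\sin\theta}.$$
It satisfies $\varphi(0)=1$ and $\varphi(y)^2\le1/(t^2y)$ on $(0,1]$. Take $p(j)=\varphi(j/n)^{2k}$. The positivity hypothesis holds because $e\,p(R_v)=(e\,\varphi(R_v/n)^k)^2$. Also $p(j)(j/\ell)^k\le(n/(t^2\ell))^k\le3^{-k}$. The level needed is $O(kt+\ell)=O(n^{1/3}k^{2/3})$. ∎

**Related Work.** Potechin [2020] used ranks and Chebyshev polynomials to show that sum-of-squares proves, in degree $O(\sqrt n\log n)$, that an order has a least element. He showed that this is nearly optimal for his encoding. We go below $\sqrt n$ because a parent set names a predecessor, which can then be followed. Sampling followed by descent is the local search method of Aldous [1983], and Aaronson [2006] obtained the exponent $1/3$ for its quantum version. Lemma 2 turns that idea into a certificate. Cancelling the $-1$ against a witness that has been found goes back to Hrubeš [2012]. Bazzi et al. [2017] studied the analogous question for knapsack cover inequalities.

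### 3.1 Computing the Bound

Let $E$ be the score of the graph with no edges.

**Theorem 2.** *Given rational scores and $0<\varepsilon<1/2$, one can compute a number $B$ with*
$$\mathrm{LP}-\varepsilon\,(E-\mathrm{LP})-\varepsilon\ \le\ B\ \le\ \mathrm{OPT}$$
*deterministically, in time $M^{O(n^{1/3}\log^{2/3}(n/\varepsilon))}$ times a polynomial in the input length.*

*Proof.* Suppose $x\in\Pi$ has $Z_C(x)\ge1-\varepsilon$ for all $C$, and let $x^0$ encode the empty graph. We have $Z_C(x^0)=|C|$, and singleton inequalities hold on all of $\Pi$. So $(x+\varepsilon x^0)/(1+\varepsilon)$ satisfies every cluster inequality, which gives $\sigma\cdot x\ge\mathrm{LP}-\varepsilon(E-\mathrm{LP})$.

Take the semidefinite relaxation of Theorem 1 for error $\varepsilon/2$, of level $D$. Its analysis applies the PSD constraint to $M^{O(D)}$ vectors, with entries and multipliers of magnitude $M^{O(D)}$. Hence, for some $\eta=\varepsilon M^{-O(D)}$, we still have $Z_C\ge1-\varepsilon$ when the moment matrix only satisfies $\lambda_{\min}\ge-\eta$.

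Let $\beta$ be the minimum of the convex function
$$\sigma\cdot x+\eta^{-1}(2\|\sigma\|_1+1)\max(0,-\lambda_{\min})$$
over the explicit polytope of level $D$. Then $\beta\le\mathrm{OPT}$. A minimiser has $\lambda_{\min}\ge-\eta$, so $\beta\ge\mathrm{LP}-\varepsilon(E-\mathrm{LP})$. The ellipsoid method finds $B\in[\beta-\varepsilon,\beta]$ in the stated time [Grötschel et al., 1988]. ∎

For example, suppose that $M$ is polynomial and the scores are integers with polylogarithmically many bits. The loss can then be made less than 1 in time $2^{\tilde O(n^{1/3})}$. Whenever the cluster LP is tight, $\lceil B\rceil$ is the optimal score.

## 4 Hard Instances

Both lower bounds use a layered de Bruijn graph $H$, with parameters $w=2^h$ and $1\le L\le w$. Its vertices are the pairs $(j,z)$ with $0\le j\le hL$ and $z\in\{0,1\}^h$. For $j<hL$, the parents of $(j,z_1\dots z_h)$ are $(j+1,z_2\dots z_h0)$ and $(j+1,z_2\dots z_h1)$. Let $\rho=(0,0^h)$, which has no children, and let $N$ be the number of other vertices.

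Fix $\delta\in(0,1)$. For a vertex set $X\ni\rho$, a *source* is a member of $X$ with no parent in $X$. Define
$$f(X)=(\text{number of sources of }X)-\delta\ \in[0,N].$$

The instance $I_q$ has the vertex $\rho$ and $q$ copies of every other vertex of $H$. A *selection* $a$ picks $\rho$ and one copy of each other vertex. It defines a DAG $G_a$, in which the selected vertices form a copy of $H$ and all others have parent set $\{\rho\}$. The candidate parent sets are $\emptyset$ and those that occur in some $G_a$. If a cluster $C$ contains $\rho$, then
$$Z_C(x(G_a))-\delta=f(X),\quad\text{where }X=\{v:\text{the selected copy of }v\text{ is in }C\}.\tag{1}$$
By Property 1, a small $\delta$-relaxation gives a small factorisation of this matrix.

To obtain exactly $n$ vertices, we take $h$ as large as possible and add isolated vertices. The bounds below also hold when all parent sets of size at most two are candidates, since fixing variables to zero does not increase size.

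A *route* is a sequence $s=(s_0,\dots,s_L)$ of $h$-bit words. We identify it with the path of $H$ whose vertex in layer $j$ consists of bits $j+1,\dots,j+h$ of their concatenation. It is *rooted* if $s_0=0^h$. For $1\le\tau\le L$, its *head* is $(s_0,\dots,s_{\tau-1})$ and its *tail* is $(s_\tau,\dots,s_L)$. A union of routes has one source for each distinct last word.

**Example 2.** Consider unions of routes that contain $\rho$ and end in one, two or all of three given sources. The values of $f$ are $1-\delta$, $2-\delta$ and $3-\delta$, and
$$(3-\delta)-3(2-\delta)+3(1-\delta)=-\delta .$$
This is the value that inclusion–exclusion would assign to a set with no source. Both proofs below show that a small factorisation cannot tell which source is connected to $\rho$, and that this forces the left side to be nearly nonnegative.

## 5 Lower Bound for Linear Relaxations

We use $I_4$, with the clusters that consist of $\rho$ and one copy $b_v$ of each other vertex $v$. Suppose that (1) has a nonnegative factorisation with $r$ terms. Every term is at most $N$ everywhere, so after rescaling
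$$f(\{\rho\}\cup\{v:a_v=b_v\})=N\sum_{i=1}^rA_i(a)B_i(b),\qquad 0\le A_i,B_i\le1 .$$

Let $U\ni\rho$ be a random vertex set of $H$. Independently, give each $v\neq\rho$ a uniformly random ordering $(c_v,\alpha_v,\beta_v,\gamma_v)$ of its four copies. For $\rho\in Y\subseteq U$, define:

- $\bar A_i(Y)$ as the mean of $A_i(a)$ when $a_v=c_v$ on $Y$, $a_v=\alpha_v$ on $U\setminus Y$, and the other $a_v$ are independent and uniform in $\{c_v,\alpha_v\}$;
- $\bar B_i(Y)$ as the mean of $B_i(b)$ when $b_v=c_v$ on $Y$, $b_v=\beta_v$ on $U\setminus Y$, and the other $b_v$ are independent and uniform in $\{\beta_v,\gamma_v\}$.

Then $N\sum_i\bar A_i(Y)\bar B_i(Y')=f(Y\cap Y')$. We drop the index $i$ and write $\int$ for summation over $i$ followed by expectation. The function $\nu(Y)=N\bar A(Y)\bar B(Y)$ has $\int\nu(Y)=\mathbb Ef(Y)$. We also have
$$\min(\nu(Y),\nu(Y'))\le\sqrt{\nu(Y)\nu(Y')}\le\tfrac N2\big(\bar A(Y)\bar B(Y')+\bar A(Y')\bar B(Y)\big),$$
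and therefore
$$\int\min(\nu(Y),\nu(Y'))\le\mathbb Ef(Y\cap Y').\tag{2}$$

**Lemma 3.** *Let $\rho\in X\subseteq Y\subseteq U$ be random sets, independent of the orderings. Suppose $f(X)\le2$ and $\Pr[v\in U\mid X]\le8/L$ for all $v\notin X$. Then for every $t>0$,*
$$\int(\nu(X)-\nu(Y))^+\le\eta,\qquad\text{where }\eta=32\sqrt{t/L}+4rN\exp(-t).$$

*Proof.* The integrand is at most
$$N|\bar A(X)-\bar A(Y)|\,\bar B(X)+N\bar A(X)\,|\bar B(X)-\bar B(Y)|.$$
For the first term, fix $i$. Condition on $X$, on $c_v$ for $v\in X$, and on the unordered pairs $\{c_v,\alpha_v\}$ for $v\notin X$. With the coordinates in $X$ set to $c_v$, $A_i$ becomes a function $F$ on the product of these pairs, with mean $m_i$. Likewise $B_i$ becomes a function on the product of the complementary pairs, with mean $m'_i$. Note that $N\sum_im_im_i'=f(X)\le2$.

Let $W=U\setminus X$, and let $F_W$ be $F$ averaged over the coordinates outside $W$. Given also $U$ and $Y$, each of $\bar A(X)$ and $\bar A(Y)$ is the value of $F_W$ at a uniformly distributed point. The factor $\bar B(X)$ is independent of this pair of values and has mean $m_i'$. So the term has conditional mean at most $2Nm_i'\,\mathbb E_W\|F_W-m_i\|_1$, and also at most $2Nm_i$. Indices with $m_i<\exp(-t)$ thus contribute at most $2rN\exp(-t)$ in total.

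For the other indices, the density $F/m_i$ has relative entropy at most $t$ with respect to the uniform distribution. By the chain rule, this is a sum of nonnegative terms $\ln2-\mathrm H(a_v\mid a_{<v})$. Conditioning reduces entropy, so the relative entropy of $F_W/m_i$ is at most the sum of the terms with $v\in W$. Its mean over $W$ is at most $8t/L$. The inequalities of Pinsker and Jensen give $\mathbb E_W\|F_W-m_i\|_1\le4m_i\sqrt{t/L}$. The first term therefore integrates to at most $\eta/2$.

For the second term, condition instead on the pairs $\{c_v,\beta_v\}$ for $v\in W$ and $\{\beta_v,\gamma_v\}$ for $v\notin U$. These are again uniform pairs, independent of $U$ and $Y$ given $X$. The same argument applies with $A$ and $B$ exchanged. ∎

**Theorem 3.** *Fix $\delta\in(0,1)$. For every large $n$ there is an instance with parent sets of size at most two on which every linear $\delta$-relaxation has size $2^{\Omega(\sqrt n/\log n)}$.*

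*Proof.* Let $L=\lfloor\delta w/(24h)\rfloor$, so that $\kappa=(hL+1)/w\le\delta/12$. Choose independently and uniformly a rooted route $o$, three routes $F_1,F_2,F_3$, and $\tau\in\{1,\dots,L\}$. Let $P_j$ be the head of $o$ followed by the tail of $F_j$. Let $U$ be the union of the three $P_j$ and the three $F_j$. For $j\ne k$, put $X_{jk}=P_j\cup F_k$ and $\nu_{jk}=\nu(X_{jk})$.

We check that Lemma 3 applies to $X_{jk}$. Condition on the routes $P_j$ and $F_k$, which leaves $\tau$ uniform. The head and the tail of each of the other four routes is either copied from these two routes or still uniform. The $h$ bits that define a given layer straddle the cut with probability at most $1/L$. Hence a vertex outside $X_{jk}$ lies in $U$ with probability at most $4(1/L+1/w)\le8/L$.

The set $Y=X_{jk}\cup X_{kj}$ has the same sources as $X_{jk}$, so $\int\nu(Y)=\int\nu_{jk}$. Lemma 3 then gives $\int|\nu_{jk}-\nu(Y)|\le2\eta$, and hence $\int|\nu_{jk}-\nu_{kj}|\le4\eta$.

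Next, $X_{12}\cap X_{13}=P_1\cup(F_2\cap F_3)$ and $\mathbb E|F_2\cap F_3|=\kappa$. By (2),
$$\int\min(\nu_{12},\nu_{31})\le4\eta+\int\min(\nu_{12},\nu_{13})\le1-\delta+\kappa+4\eta .$$
The same bound holds for the other two pairs among $\nu_{12},\nu_{23},\nu_{31}$. Each of these three functions has integral at least $2-\delta-\kappa$. By Lemma 3 with $Y=U$, their maximum has integral at most $3-\delta+3\eta$.

The sum of three nonnegative numbers, less their three pairwise minima, is at most their maximum. So
$$3(2-\delta-\kappa)-3(1-\delta+\kappa+4\eta)\le3-\delta+3\eta ,$$
that is, $\delta\le6\kappa+15\eta$. Thus $\eta\ge\delta/30$. Taking $t=(\delta/1920)^2L$ gives $r\ge\delta\exp(t)/(240N)$. Finally $n=\Theta(w^2)$, so $t=\Theta(\sqrt n/\log n)$. ∎

**Related Work.** Lemma 3 adapts the entropy argument of Razborov [1992], and (2) is the cut-and-paste property of protocols [Bar-Yossef et al., 2004]. Rothvoss [2017] and Göös, Jain and Watson [2018] bounded the nonnegative rank of matrices that count witnesses of parity arguments. For finding a source in a DAG, Göös and Pitassi [2018] proved a communication lower bound, and Göös et al. [2022] showed that low-degree Sherali–Adams proofs need large coefficients.

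## 6 Lower Bound for Semidefinite Relaxations

We first turn a PSD factorisation into a low-degree vector-valued polynomial $g$ with $\|g\|^2$ close to $f$. We then bound the degree of $g$ from below.

### 6.1 From Factorisations to Polynomials

**Lemma 4.** *Let $0<\alpha\le1$, $p=1+\alpha$ and $\Phi(Q)=\operatorname{tr}Q^p$. Let $P_+,P_-$ be PSD with mean $Q$, and let $J=\frac12\Phi(P_+)+\frac12\Phi(P_-)-\Phi(Q)$. There is a PSD matrix $G$ of twice the order with*
$$P_\pm=\begin{pmatrix}I&\pm\tfrac12I\end{pmatrix}G\begin{pmatrix}I&\pm\tfrac12I\end{pmatrix}^{\!\top}\quad\text{and}\quad\Phi(G)\le\Phi(Q)+24J/\alpha .$$

*Proof.* Write $\sqrt{P_\pm}=a\pm b$, so that $Q=a^2+b^2$. The matrix $G=(a\ \ 2b)^\top(a\ \ 2b)$ satisfies the identity, and its nonzero eigenvalues are those of $Q+3b^2\preceq4Q$. Convexity of $\Phi$ and operator monotonicity of $x^\alpha$ give
$$\Phi(G)-\Phi(Q)\le3p\operatorname{tr}\big((Q+3b^2)^\alpha b^2\big)\le24\,\|bQ^{\alpha/2}\|_F^2 .$$
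For scalars $x,y\ge0$, we have
$$\alpha y^\alpha(\sqrt x-\sqrt y)^2\le x^p-y^p-py^\alpha(x-y).$$
Indeed, by homogeneity take $y=1$. The right side is then at least $\alpha(x\ln x-x+1)$, and $x\ln x\ge2x-2\sqrt x$.

Apply this to each eigenvalue $x$ of $P_\pm$ and each eigenvalue $y$ of $Q$. Weight by the squared inner product of their eigenvectors, and sum. The result is
$$\alpha\|(\sqrt{P_\pm}-\sqrt Q)Q^{\alpha/2}\|_F^2\le\Phi(P_\pm)-\Phi(Q)-p\operatorname{tr}\big(Q^\alpha(P_\pm-Q)\big).$$
The right side averages to $J$ over the two signs. Since $b$ is half the difference of the two matrices $\sqrt{P_\pm}-\sqrt Q$, we get $\|bQ^{\alpha/2}\|_F^2\le J/\alpha$. ∎

**Lemma 5.** *Let $N\ge2$, $f:\{\pm1\}^N\to[0,N]$ and $m=\lceil24\log_2N\cdot\ln(N+1)\rceil$. Suppose that PSD matrices of order $r$ satisfy*
$$\operatorname{tr}(A_yB_{\iota,\omega})=f(\omega_1y_{1,\iota_1},\dots,\omega_Ny_{N,\iota_N})$$
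*for all $y\in(\{\pm1\}^m)^N$, $\iota\in[m]^N$ and $\omega\in\{\pm1\}^N$. Then for every $d$ there is a polynomial $g$ of degree at most $d$, with values in a Euclidean space, such that $\big|\|g(z)\|-\sqrt{f(z)}\big|\le2r\sqrt N\,2^{-d/2}$ for all $z$.*

*Proof.* We first normalise. Restrict to the span of the ranges of the $A_y$. Apply a congruence, and its inverse to the $B$'s, so that the matrix of largest determinant in the convex hull of the $A_y$ is $I$. First-order optimality gives $\operatorname{tr}A_y\le r$. Each $\operatorname{tr}B_{\iota,\omega}$ is an average of values of $f$, so it is at most $N$.

Take $\alpha=1/\log_2N$ and $c=24/\alpha$, and let $y$ be uniform. We eliminate the blocks $y_1,\dots,y_N$ in turn, starting from the PSD-valued function $Q=A_y$.

At block $v$, let $Q_i$ be the expectation of $Q$ given the later blocks and the first $i$ bits of $y_v$. Let $\phi_i=\mathbb E\Phi(Q_i)$. Some $i\in[m]$ satisfies
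$$\phi_{i-1}+c(\phi_i-\phi_{i-1})\le(1+1/N)\phi_m .$$
Otherwise the numbers $\Delta_i=(1+1/N)\phi_m-\phi_i$ satisfy $\Delta_i<(1-1/c)\Delta_{i-1}$ for all $i$. This gives $\phi_m/N<\exp(-m/c)(1+1/N)\phi_m$, contrary to the choice of $m$.

Set $\iota_v=i$, and apply Lemma 4 to the two values that $Q_i$ takes as $y_{v,i}$ varies. The resulting $G$ depends on the first $i-1$ bits of $y_v$ and on the later blocks, and $\mathbb E\Phi(G)\le(1+1/N)\mathbb E\Phi(Q)$. Fix those $i-1$ bits so that this inequality still holds, and continue with $G$ in place of $Q$.

We end with a single matrix $G$ of order $r2^N$, with $\Phi(G)\le3r^p$. Let $\bar A(z)$ be the expectation of $A_y$ given the fixed bits and $y_{v,\iota_v}=z_v$ for all $v$. Write $G=W^\top W$, and split $W$ into blocks $W_S$ of $r$ columns, indexed by $S\subseteq[N]$. The identity of Lemma 4 is linear in $G$, so it is preserved by the later averaging. Therefore
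$$\bar A(z)=W(z)^\top W(z),\qquad W(z)=\sum_S2^{-|S|}W_S\prod_{v\in S}z_v .$$

Let $W^{>d}(z)$ be the part with $|S|>d$, and let $p'=1+\log_2N$ be the exponent conjugate to $p$. Parseval's identity and Hölder's inequality for Schatten norms give
$$\mathbb E_z\|W^{>d}(z)\|_F^2=\sum_{|S|>d}4^{-|S|}\operatorname{tr}G_{SS}\le\Phi(G)^{1/p}\,2^{-d}\big(r(1+2^{-p'})^N\big)^{1/p'}\le3r^22^{-d}.$$

Let $\tilde g(z)$ be the function $\omega\mapsto W(\omega z)\sqrt{B_{\iota,\omega}}$, with squared norm $\mathbb E_\omega\|\cdot\|_F^2$. Here $\omega z$ is the coordinatewise product. Then $\|\tilde g(z)\|^2=f(z)$. Let $g$ be the part of $\tilde g$ of degree at most $d$. For every fixed $z$ the point $\omega z$ is uniform, so $\|\tilde g(z)-g(z)\|^2\le3Nr^22^{-d}$. ∎

**Related Work.** Transferring degree bounds to PSD factorisations was introduced by Lee, Raghavendra and Steurer [2015]. Exponential bounds for semidefinite relaxations were obtained recently by Kothari and Lin [2026] and OpenAI [2026]. We claim no priority for this kind of transfer. We proved Lemma 5 because a tight exponent needs pointwise error with polylogarithmic $m$. The random signs come from Sherstov [2011], and the normalisation is in the spirit of Briët et al. [2015].

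### 6.2 Bounding the Degree

Let $g$ be a vector-valued polynomial of degree at most $d\ge1$ in the vertex indicators of $H$, such that
$$\big|\|g(X)\|^2-f(X)\big|\le\delta/14\qquad\text{for all }X\ni\rho.\tag{3}$$
In particular, $\|g(X)\|^2$ is at most the number of sources of $X$. We write $g(X,Y,\dots)$ for $g(X\cup Y\cup\cdots)$, and assume that $h$ is large.

A *$K$-bundle* is a random union of at most $K$ routes, each uniformly distributed, that share their last word. The first lemma says that $g$ is nearly additive over independent bundles.

**Lemma 6.** *Let the rooted route $s$ and the $K$-bundles $A,B$ be independent. Then*
$$\mathbb E\|g(s,A,B)-g(s,A)-g(s,B)+g(s)\|^2=O(Kh^2d^2/w).$$

*Proof.* Let $k=\lfloor w/(2K)\rfloor$ and $D=hd$. The norm is always $O(1)$, so assume $k\ge D^2$. Draw $k$ independent copies of each bundle. A given vertex lies in $h$ or more of these $2k$ bundles with probability at most $1/h!$. Since $N\le w^3$, no vertex does so except with probability $1/w$. Fix such an outcome.

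For $z\in\{0,1\}^{2k}$, let $\psi(z)$ be the value of $g$ on the union of $s$ and the bundles selected by $z$. Then $\psi$ has degree at most $D$, and $\|\psi(z)\|^2\le1+|z|$. Extend $\psi$ multilinearly and put
$$\Gamma(\pi)=\sum_{i<j}\|\partial_i\partial_j\psi(\pi,\dots,\pi)\|^2 .$$
This is a polynomial of degree at most $2D$. Parseval's identity for the $\pi$-biased measure gives $(\pi(1-\pi))^2\,\Gamma(\pi)\le1+2k\pi$. So $0\le\Gamma\le12kD^2$ on $[D^{-2},1/2]$. By the extremal property of the Chebyshev polynomial $T_{2D}$,
$$\Gamma(0)\le12kD^2\,T_{2D}(1+8/D^2)=O(kD^2).$$
The sum $\Gamma(0)$ contains $k^2$ terms that pair a copy of $A$ with a copy of $B$. Each is distributed as the quantity in the statement. Its mean is therefore $O(D^2/k+1/w)$. ∎

The second lemma says that $g$ barely changes when two routes exchange their tails.

**Lemma 7.** *Let $s,s'$ be random routes and $Y$ a random union of routes, such that $Y\cup s\cup s'$ contains $\rho$ and has at most three sources. Fix $j_0\in\{0,L\}$. Suppose that, given $Y$, $s_{j_0}$ and $s'_{j_0}$, the other words of $s$ and $s'$ are independent and uniform. Let $\hat s,\hat s'$ be obtained by exchanging their tails at an independent uniform $\tau\in\{1,\dots,L\}$. Then*
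$$\mathbb E\|g(Y,s,s')-g(Y,\hat s,\hat s')\|^2\le12d/L .$$

*Proof.* For $t\in\{0,1\}^L$, form two routes by connecting $s_{j-1},s'_{j-1}$ to $s_j,s'_j$ straight if $t_j=0$ and crosswise if $t_j=1$. Name the two routes by their words at position $j_0$. For each fixed $t$, their joint distribution with $Y$ is that of $s,s'$.

Let $\psi(t)$ be the value of $g$ on their union with $Y$. Each vertex indicator depends on at most one $t_j$, so $\psi$ has degree at most $d$. Exchanging tails at $\tau$ flips $t_\tau$. By Parseval's identity,
$$\sum_\tau\mathbb E_t\|\psi(t)-\psi(t\oplus1_\tau)\|^2=4\sum_S|S|\,\|\hat\psi(S)\|^2\le12d .\qquad∎$$

**Lemma 8.** *If $L=\lceil\sqrt w/h\rceil$, then (3) implies $d=\Omega(\delta^2\sqrt w/h)$.*

*Proof.* Let $K$ be an integer, chosen below, and put
$$\zeta=K^{-1/2}+hd\sqrt{K/w}+\sqrt{d/L}.$$
For random vectors, write $G\approx G'$ if $\mathbb E\|G-G'\|^2=O(\zeta^2)$, with an absolute constant. Choose $\tau$ uniformly. Given $\tau$, let $o$ be a uniform rooted head. Letters $a$ denote independent uniform heads and letters $c$ independent uniform tails. In each use of Lemmas 6 and 7 below, the joint law of the routes involved does not depend on $\tau$.

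*Step 1: heads of unrooted routes do not matter.* Let $s=oc_0$. We claim that
$$g(s,ac)\approx g(s,a'c).\tag{4}$$
Take uniform tails $b_1,\dots,b_K$ that share their last word and are otherwise independent, and heads $a_k^0,a_k^1$ for $k\le K$. For $u\in\{0,1\}^K$, let $Y_u$ be the bundle $\bigcup_ka_k^{u_k}b_k$, and let $\psi(u)=g(s,Y_u)$.

Suppose $u_k=0$, and let $u'=u\oplus1_k$. Lemma 7 with $j_0=L$ gives $g(s,Y_u,a^1_kc)\approx g(s,Y_{u'},a_k^0c)$. Applying Lemma 6 to both sides, we get
$$\psi(u)-\psi(u')\approx g(s,a_k^0c)-g(s,a_k^1c).$$
Averaging over $u$ shows that the right side is $\approx2\hat\psi(\{k\})$. Since $\sum_k\|\hat\psi(\{k\})\|^2\le2$, some $k$ has $\mathbb E\|\hat\psi(\{k\})\|^2\le2/K$. This proves (4).

*Step 2: three sources.* For $\{i,j,k\}=\{1,2,3\}$, define
$$G_i=g(oc_i),\qquad G_{ij}=g(oc_i,ac_j),\qquad G_{ijk}=g(oc_i,ac_j,a'c_k).$$
By Lemma 7 with $j_0=0$, we have $G_{ij}\approx G_{ji}$ and $G_{ijk}\approx G_{123}$. By Lemma 6 and (4), we have $G_i\approx G_{ij}+G_{ik}-G_{ijk}$.

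Put $G=G_{123}$, and $E_k=G-G_{ij}$ where $i<j$. Then $G_i\approx G-E_j-E_k$. The third difference of a quadratic function vanishes, so
$$0\le\|G-E_1-E_2-E_3\|^2=\|G\|^2-\sum_k\|G-E_k\|^2+\sum_{j<k}\|G-E_j-E_k\|^2 .$$
All these vectors have norm $O(1)$, and two of the tails $c_i$ share their last word with probability $1/w$. Taking expectations and using (3) seven times, we obtain
$$0\le(3-\delta)-3(2-\delta)+3(1-\delta)+\delta/2+O(\zeta).$$
Hence $\zeta=\Omega(\delta)$. Choosing $K$ to be a large multiple of $\delta^{-2}$ leaves $hd/\sqrt w=\Omega(\delta^2)$. ∎

**Theorem 4.** *Fix $\delta\in(0,1)$. For every large $n$ there is an instance with parent sets of size at most two on which every semidefinite $\delta$-relaxation has size $2^{\Omega(n^{1/3}/\log^{5/3}n)}$.*

*Proof.* Take $L=\lceil\sqrt w/h\rceil$ and the instance $I_{2m}$, with $m$ as in Lemma 5. Label the copies of $v$ by $(v,i,\omega)$, where $i\in[m]$ and $\omega\in\{\pm1\}$. Use the clusters
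$$C_y=\{\rho\}\cup\{(v,i,\omega):\ \omega y_{v,i}=1\}.$$
Then (1) is the matrix of Lemma 5. By Property 1, a relaxation of size $r$ yields a polynomial that satisfies (3) with $d=O(\log(rN/\delta))$. Lemma 8 gives $\log r=\Omega(\sqrt w/h)$. The theorem follows from $n=\Theta(w^{3/2}h^2)$. ∎

## 7 Conclusion

We have determined what it costs to build all cluster cuts into one relaxation. The exponent is $1/2$ for linear programs and $1/3$ for semidefinite programs. It is the same whether we ask for a small constant fraction of each inequality or for all but an inverse polynomial part. In particular, acyclicity has no polynomial-size counterpart of the theta body. By Property 2, no such relaxation can even match the greedy bound of ELSA, so choosing cuts after seeing the scores gives a provable advantage.

These results concern the worst case. The algorithm of Theorem 2 is not meant to be practical, and the lower bounds use 0/1 scores that are not derived from data. They also leave open whether a polynomial-time algorithm that inspects the scores can always return a value between LP and OPT. Both $\mathrm{OPT}\le t$ and $\mathrm{LP}>t$ have short certificates, so distinguishing these two cases is not NP-hard under many-one reductions unless NP = coNP. A negative answer would need evidence of another kind.
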